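\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{Question}{Question}
\newtheorem*{Notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}

\title{A Critical Dimension for Scale Detection in Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel learning minimizes the optimal value of kernel ridge regression over the inner product $\Sigma$ on the input space $\R^d$. Li and Ruan call a local minimizer a scale detector when it is surrounded by an energy barrier. They construct one-dimensional distributions with any given number of scale detectors, with a barrier height that depends on the example. We ask how many scale detectors of bounded condition number can coexist when the height is prescribed, while the distribution and the ridge parameter $\lambda$ are arbitrary.

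For the Gaussian kernel the answer changes between dimensions three and four. If $d\le 3$, the number is bounded independently of $\lambda$ and of the distribution. If $d\ge 4$, its largest value has order exactly $\log(1/\lambda)$. The lower bound holds for every completely monotone kernel vanishing at infinity, with barriers of nearly maximal height and a response that is a quadratic polynomial of the input. The same dichotomy governs the oscillations of Gaussian kernel ridge regression as a function of a single bandwidth.
\end{abstract}

\section{Introduction}

\subsection{Kernel learning and scale detectors}

Let $X$ be a random variable in $\R^d$, let $Y$ be a real random variable normalized by $\E[Y^2]=1$, and let $0<\lambda<1$. We consider radial profiles
\begin{equation}\label{eq:cm}
\mathcal K(r)=\int_0^\infty e^{-sr}\,d\nu(s),\qquad \nu\text{ a probability measure on }(0,\infty).
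\end{equation}
These are the normalized completely monotone profiles vanishing at infinity. They include the Gaussian kernel $\mathcal K(r)=e^{-r}$, the Laplace kernel and the Sobolev kernels. Each $\Sigma$ in the space $Sym^2_+$ of inner products gives a kernel $K_\Sigma(x-x')=\mathcal K(|x-x'|_\Sigma^2)$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_\Sigma$ and norm $\norm{\cdot}_\Sigma$. The \emph{kernel learning problem} concerns the function
\[
\J(\Sigma)=\min_{f\in\mathcal H_\Sigma}\ \frac12\E[(Y-f(X))^2]+\frac\lambda2\norm f_\Sigma^2\ \in\ [0,\tfrac12].
\]
Li and Ruan \cite{LR} call its local minimizers \emph{vacua}, and single out the significant ones as follows.

\begin{Def}\cite[Section 7.1]{LR}
For $\Lambda>1$ let $\mathcal N(\Sigma,\Lambda)=\{\Sigma':\Lambda^{-1}\Sigma\le\Sigma'\le\Lambda\Sigma\}$. An \emph{$(\epsilon,\Lambda)$-scale detector} is a point $\Sigma\in Sym^2_+$ which minimizes $\J$ on $\mathcal N(\Sigma,\Lambda)$, and for which $\J\ge\J(\Sigma)+\epsilon$ on $\partial\mathcal N(\Sigma,\Lambda)$.
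\end{Def}

Their multiple vacua theorem \cite[Theorem 7.8]{LR} produces $m$ scale detectors in dimension one, from $m$ clusters of very different sizes. The gap $\epsilon$ depends on the example. To measure how far this can be improved, we fix the gap and allow all distributions.

\begin{Def}
Let $\mathsf N_d(\epsilon,\kappa,\lambda)$ be the supremum of the integers $m$ with the following property. For some distribution of $(X,Y)$, there are $(\epsilon,\Lambda_i)$-scale detectors $\Sigma_i$, $1\le i\le m$, of condition number at most $\kappa$, whose neighbourhoods $\mathcal N(\Sigma_i,\Lambda_i)$ are pairwise disjoint.
\end{Def}

Bounding the condition number separates the detection of scales from the selection of variables. For $d=1$ it is no restriction.

\subsection{Clusters and double layers}

Two informal examples explain the role of the dimension. They are not used in the proofs. Take the Gaussian kernel with $\Sigma=\rho^{-2}I$, and write $n_E(\rho)$ for the number of balls of radius $\rho$ needed to cover a set $E$.

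\begin{eg}\label{eg:cluster}
(Clusters) Fitting a constant on $E$ costs a squared norm of order $n_E(\rho)$. This pays off where balls of radius $\rho$ have probability larger than $\lambda$. As $\rho$ decreases, the ball around a given point falls below this threshold only once. Repeated losses of fit must therefore use different parts of the data, and each part carries only a fraction of $\E[Y^2]$.
\end{eg}

\begin{eg}\label{eg:layer}
(Double layers) Let $E\subset\R^{d-1}$, and let $Y=\pm1$ on $E\times\{\pm\eta\}$, where $\eta\ll\rho$. A good fit resembles $x_d/\eta$, and has size $\rho/\eta$ on each covering ball. Its squared norm has order
\[
\eta^{-2}\rho^2\,n_E(\rho).
\]
If $d-1\le2$, this grows by at most a constant factor as $\rho$ decreases. If $d-1\ge3$, it can rise and fall by large factors many times. The \emph{same} data can then be fitted, lost, and fitted again.
\end{eg}

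\subsection{Overview of this paper}

We address two questions.

\begin{Question}
Can there be arbitrarily many scale detectors with a fixed gap? If so, how small must $\lambda$ be?
\end{Question}

\begin{Question}
How often can the value of kernel ridge regression oscillate by a fixed amount when only the bandwidth varies?
\end{Question}

Our main result is that for the Gaussian kernel, any $0<\epsilon<\frac12$, and any fixed $\kappa$ large enough in terms of $d,\epsilon$,
\[
\boxed{\ \mathsf N_d(\epsilon,\kappa,\lambda)=
\begin{cases}
O(1), & d\le3,\\
\Theta(\log(1/\lambda)), & d\ge4,
\end{cases}\qquad\text{as }\lambda\to0.\ }
\]
The second question has the same answer. The paper is organized as follows.

\begin{enumerate}
\item Section \ref{sec:prelim} recalls the dual problem and the Gaussian RKHS, and bounds the gradient of a function near its zero set.

\item Section \ref{sec:refine} transports a function to a much finer scale. For $d=3$ the cost of a double layer is scale invariant, so even a constant factor lost in the transport would leave room for repeated oscillation. We use a trace inequality with the sharp constant on nearly flat sets (Lemma \ref{lem:trace}).

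\item Section \ref{sec:upper} shows that among many scales there is one at which the relevant double layers are nearly flat. This gives an \emph{upcrossing inequality} (Theorem \ref{thm:upcross}) and the upper bounds for $\mathsf N_d$ (Theorem \ref{thm:upper}). No assumption on the distribution is needed. In particular, for the Gaussian kernel the gap in the multiple vacua theorem must tend to zero as $m\to\infty$, however $\lambda$ and the data are chosen.

\item Section \ref{sec:lower} proves the matching lower bound (Theorem \ref{thm:lower}). The data form a double layer over a Cantor subset of a paraboloid. The varying normal of the paraboloid creates barriers in every direction of $Sym^2_+$.
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{LR}. Under moment and marginal density bounds, it confines scale detectors to a range $\epsilon\lambda\lesssim\Sigma\lesssim(\epsilon\lambda)^{-4}$, with constants depending on those bounds. It leaves open the behavior of vacua as $\lambda\to0$, and multiple vacua in higher dimensions. For arbitrary distributions, its continuity estimate \cite[Proposition 2.8]{LR} implies that there are $O((\epsilon\lambda)^{-2})$ oscillations of size $\epsilon$ along a ray. Variable selection and gradient flow in this model and its diagonal version are studied in \cite{CLLR,RLJ,LRflow}.

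Multiple local minima of the prediction error in the bandwidth were observed numerically in \cite{Vu}. Stephenson et al.\ \cite{SFUB} study multiple minima of cross-validation in the ridge parameter. The local mass in Example \ref{eg:cluster} is analogous to the local sample size which governs consistency on grids in \cite{MXS}. The magnitude of a compact subset of $\R^d$ is the least squared Laplace RKHS norm of a function equal to one on it \cite{Meckes}. Leinster and Willerton \cite{LW} found a multiplicatively periodic factor in the magnitude of the Cantor set, and our example uses self-similarity in the same way. We are not aware of an earlier dimension threshold for the number of deep minima of $\J$.

Upcrossing inequalities go back to Doob for martingales; see \cite{JKRW} for ergodic averages. Our localization is a Gaussian form of the IMS formula \cite[Chapter 3]{CFKS}. The threshold $d=3$ comes from the same scaling at a simple zero as the threshold $s=3/2$ for the action of $f\mapsto|f|$ on $H^s$ \cite{BM}, although we do not use that result.

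\section{Kernel ridge regression and the Gaussian RKHS}\label{sec:prelim}

\begin{Notation}
The letter $C$ denotes constants depending only on $d$. Balls $B(x,\rho)$ are closed. For $t>0$ we write $\J(t)$, $K_t$, $\mathcal H_t$, $\norm\cdot_t$ for the objects attached to $\Sigma=tI$.
\end{Notation}

\subsection{Dual problem}

Let $F_\Sigma$ be the minimizer and $r_\Sigma=Y-F_\Sigma(X)$ its residual. The Euler--Lagrange equation reads $\lambda F_\Sigma=\E[r_\Sigma K_\Sigma(\cdot-X)]$. Pairing it with $F_\Sigma$ gives
\begin{equation}\label{eq:energy}
\E[F_\Sigma(X)^2]+\lambda\norm{F_\Sigma}_\Sigma^2=\E[YF_\Sigma(X)]=1-2\J(\Sigma)\le1.
\end{equation}
We also need the standard dual formula.

\begin{lem}\label{lem:dual}
Let $r$ range over square integrable random variables, and let $(X',r')$ be an independent copy of $(X,r)$. Then
\[
\J(\Sigma)=\max_r\Big\{\E[rY]-\frac12\E[r^2]-\frac1{2\lambda}\E[rr'K_\Sigma(X-X')]\Big\},
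\]
and the maximum is attained at $r_\Sigma$.
\end{lem}

\begin{proof}
Put $g=\E[rK_\Sigma(\cdot-X)]$, so that $\norm g_\Sigma^2=\E[rr'K_\Sigma(X-X')]$. Add the inequalities
\[
\tfrac12\E[(Y-f(X))^2]\ge\E[r(Y-f(X))]-\tfrac12\E[r^2],\qquad
\tfrac\lambda2\norm f_\Sigma^2\ge\E[rf(X)]-\tfrac1{2\lambda}\norm g_\Sigma^2.
\]
Both are equalities for $f=F_\Sigma$ and $r=r_\Sigma$.
\end{proof}

\subsection{Gaussian RKHS}

From here to the end of Section \ref{sec:upper} the kernel is Gaussian. With $\hat f(\omega)=\int f(x)e^{-2\pi i x\cdot\omega}dx$, the norm is
\begin{equation}\label{eq:fourier}
\norm f_\Sigma^2=\pi^{-d/2}\sqrt{\det\Sigma}\int|\hat f(\omega)|^2e^{\pi^2|\omega|^2_{\Sigma^{-1}}}d\omega .
\end{equation}
We use the following known facts.
\begin{itemize}
\item[(G1)] If $\Sigma\le\Sigma'$, then $\norm f_{\Sigma'}^2\le(\det\Sigma'/\det\Sigma)^{1/2}\norm f^2_\Sigma$. Consequently $\J(\Sigma')\le(\det\Sigma'/\det\Sigma)^{1/2}\J(\Sigma)$.
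\item[(G2)] Let $P$ be an affine subspace, $\Pi$ the orthogonal projection onto its normal space, and $b>0$. Then $\|fe^{-b\dist(\cdot,P)^2}\|_{\Sigma+b\Pi}\le\norm f_\Sigma$.
\item[(G3)] For each $z$, the functions $\sqrt{(2t)^{|\alpha|}/\alpha!}\,(x-z)^\alpha e^{-t|x-z|^2}$, indexed by multi-indices $\alpha$, form an orthonormal basis of $\mathcal H_t$.
\item[(G4)] In one variable, $\|e^{-ax^2}\|_t^2=t/\sqrt{a(2t-a)}$ for $0<a<2t$.
\end{itemize}
Here (G1) and (G4) follow from \eqref{eq:fourier}. Fact (G2) is a case of Aronszajn's inequality $\norm{fg}_{KK'}\le\norm f_K\norm g_{K'}$ for a product of kernels \cite{Aronszajn}, and (G3) is proved in \cite{SHS}.

\begin{lem}\label{lem:major}
(Local majorant) For $f\in\mathcal H_1$ there is a function $M$, equal to a constant $M_Q$ on each cube $Q$ of the unit lattice, with the following properties.
\begin{enumerate}
\item $\sum_QM_Q^2\le C\norm f_1^2$.
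\item $|f|$, $|\nabla f|$ and the operator norm of $\nabla^2f$ are at most $M(z)$ on $B(z,1)$.
\item If $T_z^k f$ is the Taylor polynomial of degree $k\in\{0,1\}$ at $z$, and $\tau\ge2$, then
\[
\big\|(f-T_z^kf)e^{-2\tau|\cdot-z|^2}\big\|_{2\tau}^2\le C\tau^{-k-1}M(z)^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $M_Q^2=C\sup_{3Q}\sum_\alpha|\partial^\alpha f|^2/(8^{|\alpha|}\alpha!)$, with $C$ large enough for the second property. Sobolev embedding, applied to each $\partial^\alpha f$, gives
\[
\sum_QM_Q^2\le C\int(1+|\omega|^2)^de^{\pi^2|\omega|^2/2}|\hat f|^2d\omega\le C\norm f_1^2.
\]
Since $f$ is entire, (G3) shows that the squared norm in the third property equals $\sum_{|\alpha|>k}|\partial^\alpha f(z)|^2/((4\tau)^{|\alpha|}\alpha!)$.
\end{proof}

\subsection{The gradient near the zero set}

\begin{Notation}
Where $\nabla f\ne0$, we put $\delta=f/|\nabla f|$ and $\n=\nabla f/|\nabla f|$.
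\end{Notation}

\begin{lem}\label{lem:nodal}
Let $f\in\mathcal H_1$ and $0<\theta\le1$. For any centred Gaussian probability density $p$ on $\R$,
\[
\int_{\{0<|\nabla f|\le\theta M\}}|\nabla f|^2\,p(\delta)\,dz\le C\theta\norm f_1^2 .
\]
\end{lem}

\begin{proof}
The density $p$ is an average of the densities $(2h)^{-1}\1_{(-h,h)}$, so it suffices to treat these. Fix $Q$ and put $c=\theta M_Q$. Let $g$ be the restriction of $f$ to a unit coordinate segment in $Q$. We claim that
\begin{equation}\label{eq:1d}
\int_{\{|g|<h|g'|\}}\min(g'^2,c^2)\le5h\theta M_Q^2.
\end{equation}
We may assume that $g$ is not constant. Let $\psi(y)=\max(-h,\min(y,h))$, and let $G=\min(g'^2,c^2)\psi(g/g')$, extended by zero where $g'=0$. As $g$ is analytic, $G$ is continuous and piecewise $C^1$. The identity $(g/g')'=1-(g/g')g''/g'$ gives
\[
\min(g'^2,c^2)\1_{|g|<h|g'|}\le G'+3hcM_Q\quad\text{a.e.}
\]
Integrating and using $|G|\le hc^2$ proves \eqref{eq:1d}.

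At a point of $Q$ where $|\delta|<h$ and $|\nabla f|\le c$, the largest partial derivative satisfies
\[
|f|<\sqrt d\,h|\partial_if|,\qquad|\nabla f|^2\le d\min((\partial_if)^2,c^2).
\]
Now apply \eqref{eq:1d} with $\sqrt d\,h$ in each coordinate direction, and sum over $Q$.
\end{proof}

\section{Passing to a finer scale}\label{sec:refine}

We cut off a function $f\in\mathcal H_1$ near the relevant part of the data, and compute its cost at a much smaller length $\rho$.

\subsection{Setup}\label{sec:setup}

Let $\theta>0$ be sufficiently small in terms of $d$, and let $0<\rho\le\theta^{20d}$. Put
\[
t=\rho^{-2},\qquad \tau=\theta^3t,\qquad t'=t-\tau,\qquad b=t-3\tau,\qquad R=\theta^{-2}\rho .
\]
The windows $W_z(x)=(4\tau/\pi)^{d/4}e^{-2\tau|x-z|^2}$ satisfy
\begin{equation}\label{eq:ims}
\int W_z(x)W_z(y)\,dz=e^{-\tau|x-y|^2}.
\end{equation}
We are given a finite Borel measure $\mu$, a finite $\theta^{-1}$-separated set $\mathcal A$ of \emph{centres}, and a compact set $H$ of \emph{heavy points}, such that
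\begin{equation}\label{eq:data}
\dist(\mathcal A,H)\ge2\theta^{-1},\qquad \mu(B(x,\theta\rho))\ge\theta^{-14}\ \text{ for }x\in H,\qquad H=\emptyset\ \text{ if }d\ge4 .
\end{equation}
Write $\ell_z=T^1_zf$. We attach an affine subspace $P_z$ to three mutually exclusive types of points $z\in\R^d$.
\begin{itemize}
\item \emph{Point type}: $B(z,R)$ contains some $a\in\mathcal A$. Set $P_z=\{a\}$.
\item \emph{Bulk type}: $B(z,R)$ contains some $x\in H$ with $|\ell_z(x)|\ge2\theta\rho|\nabla f(z)|$. Set $P_z=\R^d$.
\item \emph{Sheet type}: $B(z,R)$ meets $H$, but $z$ is not of bulk type. Then $\nabla f(z)\ne0$, and we set $P_z=\{\ell_z=0\}$. All of $H\cap B(z,R)$ lies within $2\theta\rho$ of $P_z$, so $|\delta(z)|\le2R$.
\end{itemize}
Let $\phi_z=e^{-b\dist(\cdot,P_z)^2}$ for these $z$, and $\phi_z=0$ otherwise. Define
\[
\Phi=\int W_z^2\phi_z\,dz,\qquad h_z=fW_z\phi_z,\qquad\text{so that}\quad \Phi f=\int W_zh_z\,dz .
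\]

\begin{lem}\label{lem:cutoff}
We have $0\le\Phi\le1$. If $x\in H$ or $\dist(x,\mathcal A)\le2\theta\rho$, then $\Phi(x)\ge1-C\theta$.
\end{lem}

\begin{proof}
The measure $W_z(x)^2dz$ is a probability measure. By Chebyshev's inequality it gives mass at most $C/(\tau R^2)=C\theta$ to $\{|z-x|>R/2\}$. For the stated $x$ and $|z-x|\le R/2$ we have $\dist(x,P_z)\le2\theta\rho$, hence $\phi_z(x)\ge e^{-4\theta^2}$.
\end{proof}

For $d=3$, let $S$ be the set of $z$ of sheet type with $|\nabla f(z)|>\theta M(z)$. For $d\ne3$ let $S=\emptyset$. If $z,z'\in S$ and $|z-z'|\le1$, then $|f(z)|+|f(z')|\le4RM(z)$, so Taylor's formula gives
\begin{equation}\label{eq:smooth}
|\n(z)\cdot(z'-z)|\le\theta^{-1}(4R+|z-z'|^2).
\end{equation}
Thus $S$ is nearly planar at lengths much smaller than one and much larger than $R$. The next definition asks for this at lengths larger than one.

\begin{Def}
A Borel set $E\subset S$ is \emph{flat} if, for every $z\in E$, the set $E\cap B(z,\theta^{-1})$ lies between two parallel planes at distance $\theta^4$.
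\end{Def}

The goal of this section is

\begin{prop}\label{prop:cost}
We have $\int_S\norm{h_z}_{t'}^2dz\le C\norm f_1^2$. For every flat $E\subset S$,
\[
\int_{(\R^d\setminus S)\cup E}\norm{h_z}_{t'}^2\,dz\le(1+C\theta)\norm f_1^2+C\theta\int f^2d\mu .
\]
\end{prop}

\subsection{Local costs}

\begin{lem}\label{lem:local}
For every Borel set $E\subset S$,
\begin{multline*}
\int_{(\R^d\setminus S)\cup E}\norm{h_z}_{t'}^2dz\le(1+C\theta)\Big(\sum_{a\in\mathcal A}f(a)^2+\frac1{2\pi}\int_E|\nabla f|^2p(\delta)\,dz\Big)\\
+C\theta\Big(\norm f_1^2+\int f^2d\mu\Big),
\end{multline*}
where $p(y)$ is the probability density proportional to $e^{-4\tau by^2/t'}$. Moreover $\int_S\norm{h_z}_{t'}^2dz\le C\norm f_1^2$.
\end{lem}

\begin{proof}
Since $2\tau+b=t'$, facts (G2) and (G1) give
\begin{equation}\label{eq:crude}
\norm{gW_z\phi_z}_{t'}^2\le Ct^{d/2}\big\|ge^{-2\tau|\cdot-z|^2}\big\|_{2\tau}^2
\end{equation}
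whenever the right side is finite. We shall also complete the square:
\begin{equation}\label{eq:square}
2\tau|x-z|^2+b|x-a|^2=t'|x-z^*|^2+\frac{2\tau b}{t'}|z-a|^2,\qquad z^*=a+\frac{2\tau}{t'}(z-a).
\end{equation}

\begin{itemize}\item Step 1: Taylor remainders.\end{itemize}
In $h_z$, replace $f$ by $f(a)$ at point type, and by $\ell_z$ at the other two types. We estimate the error by \eqref{eq:crude} and Lemma \ref{lem:major}.

At point type its squared norm is at most $Ct^{d/2}R^2M(z)^2$. Each unit cube meets at most one ball $B(a,R)$, so the integral is at most $Ct^{d/2}R^{d+2}\norm f_1^2=C\theta^{-2d-4}\rho^2\norm f_1^2$. The other types occur only for $d\le3$, and there the integral is at most $Ct^{d/2}\tau^{-2}\norm f_1^2\le C\theta^{-6}\rho\norm f_1^2$.

Both bounds are at most $C\theta^2\norm f_1^2$. By the inequality $(x+y)^2\le(1+\theta)x^2+2\theta^{-1}y^2$, it remains to estimate the main terms.

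\begin{itemize}\item Step 2: Point type.\end{itemize}
By \eqref{eq:square}, $\norm{W_z\phi_z}_{t'}^2=(4\tau/\pi)^{d/2}e^{-4\tau b|z-a|^2/t'}$. Its integral is at most $(t'/b)^{d/2}$, so the centre $a$ contributes at most $(1+C\theta)f(a)^2$.

\begin{itemize}\item Step 3: Bulk type.\end{itemize}
Let $x$ be the heavy point in the definition. Then $|\nabla f(z)|\le|\ell_z(x)|/(2\theta\rho)$ and $|f(z)|\le\theta^{-3}|\ell_z(x)|$. By \eqref{eq:crude} and (G3),
\[
\norm{\ell_zW_z}_{t'}^2\le Ct^{d/2}\big(f(z)^2+\tau^{-1}|\nabla f(z)|^2\big)\le C\theta^{-6}t^{d/2}\ell_z(x)^2 .
\]
For $y\in B(x,\theta\rho)$ we have $|\ell_z(x)|\le2|\ell_z(y)|\le2|f(y)|+4R^2M(z)$. Averaging over this ball with respect to $\mu$ and using \eqref{eq:data}, we get
\[
\ell_z(x)^2\le C\theta^{14}\int_{B(z,2R)}f^2d\mu+CR^4M(z)^2 .
\]
The total contribution is therefore at most
\[
C\theta^{8-2d}\int f^2d\mu+C\theta^{-14}\rho^{4-d}\norm f_1^2\le C\theta^2\Big(\int f^2d\mu+\norm f_1^2\Big).
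\]

\begin{itemize}\item Step 4: Sheet type.\end{itemize}
Choose orthonormal affine coordinates with $P_z=\{x_1=0\}$ and $z=(\delta,0,\dots,0)$. By \eqref{eq:square}, $\ell_zW_z\phi_z$ is the product of $|\nabla f(z)|$, the normal factor
\[
(4\tau/\pi)^{1/4}e^{-2\tau b\delta^2/t'}\,x_1e^{-t'(x_1-x^*)^2},\qquad |x^*|=2\tau|\delta|/t'\le C\theta\rho,
\]
and the tangential factors $(4\tau/\pi)^{1/4}e^{-2\tau x_i^2}$, $2\le i\le d$. By (G3), the normal factor has squared norm
\[
(4\tau/\pi)^{1/2}e^{-4\tau b\delta^2/t'}\Big(\frac1{2t'}+(x^*)^2\Big)\le(1+C\theta)\frac{p(\delta)}{2t}.
\]
By (G4), each tangential factor has squared norm $t'/\sqrt{\pi(t'-\tau)}\le(1+C\theta)\sqrt{t/\pi}$. Hence
\begin{equation}\label{eq:critical}
\norm{\ell_zW_z\phi_z}_{t'}^2\le(1+C\theta)\,\frac{t^{(d-3)/2}}{2\pi^{(d-1)/2}}\,|\nabla f(z)|^2p(\delta(z)).
\end{equation}
We now apply Lemma \ref{lem:nodal}. If $d\le2$, all points of sheet type together contribute at most $C\rho\norm f_1^2$. If $d=3$, those outside $S$ contribute at most $C\theta\norm f_1^2$, and those in $S$ at most $C\norm f_1^2$. On $E$ we keep \eqref{eq:critical}.
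\end{proof}

\subsection{A sharp trace inequality}

Proposition \ref{prop:cost} follows from Lemma \ref{lem:local} and the next lemma.

\begin{lem}\label{lem:trace}
If $E\subset S$ is flat, then
\[
\sum_{a\in\mathcal A}f(a)^2+\frac1{2\pi}\int_E|\nabla f|^2p(\delta)\,dz\le(1+C\theta)\norm f_1^2 .
\]
\end{lem}

\begin{proof}
Let $\varpi$ be the sum of the counting measure on $\mathcal A$ and the measure $\frac1{2\pi}\1_Ep(\delta)dz$. For $a\in\mathcal A$, let $k_a\in\mathcal H_1$ represent evaluation at $a$. For $z\in E$, let $k_z$ represent the derivative at $z$ in the direction $\n(z)$. The left side equals $\int(f,k_y)_1^2\,d\varpi(y)$. By the Schur test for the Gram operator, it suffices to show
\begin{equation}\label{eq:schur}
\int|(k_y,k_{y'})_1|\,d\varpi(y')\le1+C\theta\qquad\text{for all }y\in\mathcal A\cup E .
\end{equation}

\begin{itemize}\item Step 1: The measure along lines.\end{itemize}
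Let $I$ be a segment of length $l$ and unit direction $e$, containing a point $z\in S$ with $|\n(z)\cdot e|\ge\beta>l/\theta$. On $I$ we have $|\nabla f-\nabla f(z)|\le lM(z)\le(l/\theta)|\nabla f(z)|$. Thus $|\partial_ef|\ge(\beta-l/\theta)|\nabla f(z)|$ and $|\delta|\ge|f|/((1+l/\theta)|\nabla f(z)|)$ on $I$. Using $f$ as the variable of integration,
\begin{equation}\label{eq:line}
\int_Ip(\delta)\le\frac{1+l/\theta}{\beta-l/\theta}.
\end{equation}
Covering by segments of length $\beta\theta/2$, we deduce that for any unit segment $I$ in the direction $e$,
\begin{equation}\label{eq:unitline}
\int_{I\cap S\cap\{|\n\cdot e|\ge\beta\}}p(\delta)\le\frac9{\beta^2\theta}.
\end{equation}

\begin{itemize}\item Step 2: Distant points.\end{itemize}
By \eqref{eq:unitline} with $\beta=1/2$ in the three coordinate directions, every unit cube has $\varpi$-mass at most $C/\theta$. Also $|(k_y,k_{y'})_1|\le Ce^{-|y-y'|^2/2}$. So the points with $|y-y'|\ge\theta^{-1}$ contribute at most $C\theta$ to \eqref{eq:schur}. A centre is at distance at least $\theta^{-1}$ from all other points of $\mathcal A\cup E$, so this proves \eqref{eq:schur} for $y\in\mathcal A$.

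\begin{itemize}\item Step 3: Nearby points.\end{itemize}
Let $y\in E$, so that $d=3$. Choose coordinates in which $E\cap B(y,\theta^{-1})\subset\{0\le x_1\le\theta^4\}$. Apply \eqref{eq:unitline} with $\beta=\theta$ in the directions $e_2,e_3$. By Fubini's theorem, the part of this set where $|\n_2|\ge\theta$ or $|\n_3|\ge\theta$ has mass at most $C\theta^4\theta^{-3}$ in each unit cube. It contributes at most $C\theta$.

For a remaining point $y'$, write $v=y-y'=(v_1,\bar v)$, $\n=\n(y)$ and $\n'=\n(y')$. Then $|\n'\cdot v|\le\theta^4+2\theta|v|$, and so
\[
|(k_y,k_{y'})_1|=\big|2\,\n\cdot\n'-4(\n\cdot v)(\n'\cdot v)\big|e^{-|v|^2}\le2e^{-|\bar v|^2}+C\theta e^{-|\bar v|^2/2}.
\]
By \eqref{eq:line} with $l=\theta^4$ and $\beta=\sqrt{1-2\theta^2}$, the integral of $p(\delta)$ over these points on any line parallel to $e_1$ is at most $1+C\theta$. Since $\frac1{2\pi}\int_{\R^2}2e^{-|\bar v|^2}d\bar v=1$, we obtain \eqref{eq:schur}.
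\end{proof}

\section{Landscape of vacua: upper bound}\label{sec:upper}

The main theorems of this section are the following.

\begin{thm}\label{thm:upcross}
(Upcrossing inequality) Take the Gaussian kernel, any distribution with $\E[Y^2]=1$, and $0<\epsilon\le\frac12$. Suppose that $0<u_1<v_1<\dots<u_m<v_m$, and that $\J(u_i)\le c$ and $\J(v_i)\ge c+\epsilon$ for some $c$ and all $i$. Then
\[
m\le\begin{cases}
C\epsilon^{-2}\log^2(1/\epsilon), & d\le2,\\
\exp(C\epsilon^{-2}), & d=3,\\
C\epsilon^{-2}\log(1/\epsilon)\log(1/(\epsilon\lambda)), & d\ge4 .
\end{cases}
\]
\end{thm}

\begin{thm}\label{thm:upper}
For the Gaussian kernel, $0<\epsilon\le\frac12$ and $\kappa\ge1$,
\[
\mathsf N_d(\epsilon,\kappa,\lambda)\le\begin{cases}C(\epsilon,\kappa), & d\le3,\\ C(d,\epsilon,\kappa)\log(2/\lambda), & d\ge4.\end{cases}
\]
For $d=1$ one can take $C(\epsilon,\kappa)=C\epsilon^{-3}\log^2(1/\epsilon)$.
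\end{thm}

\subsection{Almost monotonicity}

Let $\mu$ be $\lambda^{-1}$ times the law of $X$. Put $\mu_*=\theta^{-14}$ if $d\le3$, and $\mu_*=2/\lambda$ if $d\ge4$. We use the finite set of thresholds
\[
\mathcal D=\{2^{-i}\mu_*:i=0,1,2,\dots\}\cap(\theta^2/2,\infty).
\]
The next proposition says that a rise of $\J$ above many earlier values requires the local mass to cross a threshold.

\begin{prop}\label{prop:mono}
Let $n\ge1$, let $\rho_0,\dots,\rho_{n+2}>0$ satisfy $\rho_{k+1}\le\theta^{20d}\rho_k$, and put $t_k=\rho_k^{-2}$. Write $\mu_{\rm in}(x)=\mu(B(x,\rho_{n+2}))$ and $\mu_{\rm out}(x)=\mu(B(x,\rho_0))$. Let $T$ be the set of $x$ for which the interval $(\mu_{\rm in}(x),\mu_{\rm out}(x)]$ meets $\mathcal D$. Then
\[
\J(t_{n+1})\le\max_{1\le k\le n}\J(t_k)+\frac12\E[Y^2\1_{X\in T}]+C\theta+\frac{C\,\1_{d=3}}{\sqrt{\log(n+1)}} .
\]
\end{prop}

\begin{proof}
Write $t=t_{n+1}$, and let $f_k$ be the minimizer at $t_k$ for $1\le k\le n$.

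\begin{itemize}\item Step 1: Decomposing the data.\end{itemize}
By the definition of $\mathcal D$, every point outside $T$ lies in one of the sets
\begin{gather*}
H=\{\mu_{\rm in}\ge\mu_*\},\qquad L=\{\mu_{\rm out}\le\theta^2\},\\
A=\{\theta^2<\mu_{\rm out}<\min(\mu_*,2\mu_{\rm in})\}.
\end{gather*}
The set $H$ is compact, since $\mu_{\rm in}$ is upper semicontinuous and $\mu$ is finite. It is empty for $d\ge4$, since $\mu$ has total mass $1/\lambda$.

No $x,y\in A$ satisfy $2\rho_{n+2}<|x-y|\le\rho_0/2$. Otherwise
\[
\mu_{\rm in}(x)+\mu_{\rm in}(y)\le\min(\mu_{\rm out}(x),\mu_{\rm out}(y))<2\min(\mu_{\rm in}(x),\mu_{\rm in}(y)).
\]
Also $\dist(A,H)\ge\rho_0/2$, because $\mu_{\rm out}<\mu_*$ on $A$. Let $\mathcal A$ be a maximal subset of $A$ with mutual distances greater than $2\rho_{n+2}$. It is finite and $\rho_0/2$-separated, and $A$ lies within $2\rho_{n+2}$ of it.

For each $k$, Section \ref{sec:setup} applies to $f_k$ if lengths are measured in units of $\rho_k$, with $\rho=\rho_{n+1}/\rho_k$. Returning to the original units, we obtain $\Phi_k$, $h_{k,z}$ and $S_k$. The measure $\norm{h_{k,z}}_{t'}^2dz$ is invariant under this change of units. In the original units, $W_z$, $t'$ and $R=\theta^{-2}\rho_{n+1}$ do not depend on $k$.

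\begin{itemize}\item Step 2: The approximation error.\end{itemize}
A cube of side $\rho_k$ meeting $L$ has $\mu$-mass at most $\theta^2$. By Lemma \ref{lem:major} and \eqref{eq:energy},
\[
\E[f_k(X)^2\1_{X\in L}]\le C\lambda\theta^2\norm{f_k}_{t_k}^2\le C\theta^2.
\]
For real numbers $y,f$ and $0\le\Phi\le1$ we have
\[
(y-\Phi f)^2\le(y-f)^2+\min\{(1-\Phi)y^2,\,2|yf|\}.
\]
Use the second term of the minimum on $L$, and the first elsewhere. Lemma \ref{lem:cutoff} applies on $A\cup H$, so
\begin{equation}\label{eq:fit}
\E[(Y-(\Phi_kf_k)(X))^2]\le\E[(Y-f_k(X))^2]+\E[Y^2\1_{X\in T}]+C\theta .
\end{equation}

\begin{itemize}\item Step 3: Localizing the dual problem.\end{itemize}
Let $F$ and $r$ be the minimizer and the residual at $t$, and let $\mu_r$ be the signed measure $\mu_r(B)=\lambda^{-1}\E[r\1_{X\in B}]$. Define the energy density
\[
e(z)=\Big\|\int W_z(x)K_{t'}(\cdot-x)\,d\mu_r(x)\Big\|_{t'}^2 .
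\]
By \eqref{eq:ims}, the Euler--Lagrange equation and \eqref{eq:energy},
\[
\int e\,dz=\iint K_t(x-y)\,d\mu_r(x)\,d\mu_r(y)=\norm F_t^2\le\lambda^{-1}.
\]
By the reproducing property, $|\int W_zh_{k,z}\,d\mu_r|\le\norm{h_{k,z}}_{t'}\sqrt{e(z)}$. In Lemma \ref{lem:dual}, write $Y$ as the sum of $Y-(\Phi_kf_k)(X)$ and $(\Phi_kf_k)(X)$. This gives
\begin{equation}\label{eq:localdual}
\J(t)\le\frac12\E[(Y-(\Phi_kf_k)(X))^2]+\lambda\int\Big(\norm{h_{k,z}}_{t'}\sqrt{e(z)}-\frac12e(z)\Big)dz .
\end{equation}
Let $E_k\subset S_k$ be flat in units of $\rho_k$. Outside $S_k\setminus E_k$ we bound the integrand by $\frac12\norm{h_{k,z}}^2_{t'}$, and on $S_k\setminus E_k$ we use Cauchy--Schwarz. Proposition \ref{prop:cost}, \eqref{eq:fit} and \eqref{eq:energy} then yield
\begin{equation}\label{eq:compare}
\J(t)\le\J(t_k)+\frac12\E[Y^2\1_{X\in T}]+C\theta+C\Big(\lambda\int_{S_k\setminus E_k}e\,dz\Big)^{1/2}.
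\end{equation}
If $d\ne3$ then $S_k$ is empty, and the proof is complete.

\begin{itemize}\item Step 4: Finding a flat scale when $d=3$.\end{itemize}
The idea is that the sets $S_j$ with $j<k$ look planar at the length $\rho_k$. For $z\in\bigcup_jS_j$ and $D>0$, let $j(z,D)$ be the least $j$ with $\dist(z,S_j)<D$. Put $D_k^-=\theta^5\rho_k$ and $D_k^+=2\theta^{-1}\rho_k$, and define
\[
E_k=\{z\in S_k:\ j(z,D_k^-)=j(z,D_k^+)<k\}.
\]

We check that $E_k$ is flat. Fix $z\in E_k$, let $j=j(z,D_k^-)$, and fix $y\in S_j$ with $|y-z|<D_k^-$. If $z'\in E_k$ and $|z-z'|\le\theta^{-1}\rho_k$, then
\[
j(z',D_k^+)\le j(z,D_k^-),\qquad j(z,D_k^+)\le j(z',D_k^-).
\]
So all four indices equal $j$, and there is $y'\in S_j$ with $|y'-z'|<D_k^-$. We have $|y-y'|\le D_k^+\le\rho_j$. By \eqref{eq:smooth} for $f_j$, whose unit normal we denote by $\n_j$,
\[
|\n_j(y)\cdot(y'-y)|\le\theta^{-1}\big(4\theta^{-2}\rho_{n+1}+(D_k^+)^2/\rho_j\big)\le D_k^- .
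\]
Every such $z'$ is therefore within $2\theta^5\rho_k$ of one plane through $y$, which proves flatness.

Next fix $z\in\bigcup_jS_j$, and let $j_0$ be the least index with $z\in S_{j_0}$. The function $j(z,\cdot)$ is monotone, with values in $\{1,\dots,j_0\}$. If $z\in S_k\setminus E_k$, then either $k=j_0$, or $k>j_0$ and $j(z,\cdot)$ is not constant on $[D_k^-,D_k^+]$. These intervals are disjoint. Hence there are at most $j_0$ such indices $k$, each at least $j_0$, and
\[
\sum_{k=1}^n\frac1k\,\1_{S_k\setminus E_k}\le1 .
\]
Integrating against $\lambda e\,dz$, we find $k$ with $\lambda\int_{S_k\setminus E_k}e\,dz\le1/\log(n+1)$. Using this $k$ in \eqref{eq:compare} proves the proposition.
\end{proof}

\subsection{Counting}

\begin{proof}[Proof of Theorem \ref{thm:upcross}]
Take $\theta$ to be a small multiple of $\epsilon$. Take $n=1$ if $d\ne3$, and $n=\lceil\exp(C\epsilon^{-2})\rceil$ if $d=3$. We choose the constants so that the last two terms in Proposition \ref{prop:mono} add up to at most $\epsilon/2$.

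By (G1) and $\J\le\frac12$, we have $(v_i/u_i)^{d/2}\ge1+2\epsilon$. So there is an integer $l\le C\epsilon^{-1}\log(1/\epsilon)$ with $u_{i+l}\ge\theta^{-40d}v_i$ whenever $i+l\le m$. Divide the indices into consecutive blocks of length $(n+3)l$, discarding a final incomplete block. In the block starting at $i$, put
\[
t_{n+1}=v_{i+(n+1)l},\qquad t_k=u_{i+kl}\quad\text{for the other }0\le k\le n+2 .
\]
Proposition \ref{prop:mono} shows that the set $T$ of this block satisfies $\E[Y^2\1_{X\in T}]\ge\epsilon$.

The intervals $[\rho_{n+2},\rho_0]$ of different blocks are disjoint, and $\mu(B(x,\rho))$ is monotone in $\rho$. Hence each $x$ belongs to at most $|\mathcal D|$ of the sets $T$, and there are at most $|\mathcal D|/\epsilon$ blocks. Thus
\[
m\le(n+3)\,l\,(1+|\mathcal D|/\epsilon).
\]
Finally, $|\mathcal D|\le C\log(1/\epsilon)$ for $d\le3$, and $|\mathcal D|\le C\log(1/(\epsilon\lambda))$ for $d\ge4$.
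\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $a=(1+\epsilon)^{2/d}$. The inner products of condition number at most $\kappa$ form a compact set modulo scaling. So there is a finite family of rays $\R_+\Sigma_0$, depending only on $d,\epsilon,\kappa$, such that each of these inner products $\Sigma$ satisfies $\Sigma\le\Sigma'\le a\Sigma$ for some $\Sigma'$ on one of the rays.

Let $\Sigma$ be an $(\epsilon,\Lambda)$-scale detector. By (G1), $\J(\Sigma')\le\J(\Sigma)+\epsilon/2$ whenever $\Sigma\le\Sigma'\le a\Sigma$. Testing the boundary point $\Lambda\Sigma$ shows that $\Lambda>a$, so $\Sigma'\in\mathcal N(\Sigma,\Lambda)$. Follow the ray upwards from $\Sigma'$ to $\partial\mathcal N(\Sigma,\Lambda)$. Along this segment $\J$ rises by at least $\epsilon/2$, so it crosses one of at most $2/\epsilon$ bands $[i\epsilon/4,(i+1)\epsilon/4]$.

Disjoint neighbourhoods give disjoint segments. A linear change of variables turns any ray into $\R_+I$, so Theorem \ref{thm:upcross} bounds the number of segments for each ray and each band. For $d=1$ there is only one ray.
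\end{proof}

\section{Landscape of vacua: lower bound}\label{sec:lower}

We now allow any kernel of the form \eqref{eq:cm}.

\begin{thm}\label{thm:lower}
Let $d\ge4$ and $0<\epsilon<\frac12$. There are $\Lambda>1$ and $c,\lambda_0>0$, depending only on $d,\epsilon,\mathcal K$, with the following property. For each $\lambda<\lambda_0$ there is a distribution with $X\in[0,1]^{d-1}\times[-1,d]$, and with $Y\in\{\pm1\}$ equal to a quadratic polynomial of $X$, such that:
\begin{enumerate}
\item There are at least $c\log(1/\lambda)$ points which are $(\epsilon,\Lambda^2)$-scale detectors, have condition number at most $\Lambda^2$, and have pairwise disjoint $\Lambda^2$-neighbourhoods.
\item The function $t\mapsto\J(tI)$ has at least $c\log(1/\lambda)$ upcrossings of the band $[\frac14-\frac\epsilon2,\frac14+\frac\epsilon2]$.
\end{enumerate}
\end{thm}

Since $0\le\J\le\frac12$, the gap can be as close as we like to the largest possible value.

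\subsection{Setup}

Fix a small $\beta>0$ and a large integer $q$, and put $N=q^{d-1}$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on $\{0,\frac1q,\dots,\frac{q-1}q\}^{d-1}$, and let $Y$ be an independent uniform sign. Define
\[
Z=\sum_{i\ge0}N^{-i/2}\xi_i,\qquad X=(Z,\ |Z|^2+\eta Y),\qquad \eta=\sqrt\lambda/\beta .
\]
Since $N^{-1/2}\le q^{-3/2}$, we have $Z\in[0,1]^{d-1}$. Writing $x=(\bar x,x_d)$, we have $Y=(X_d-|\bar X|^2)/\eta$.

Call a level $j\ge1$ \emph{admissible} if $\eta^2N^{j+1}\le1$. At such a level write $Z=a+N^{-j/2}Z_j$, where $a=\sum_{i<j}N^{-i/2}\xi_i$. The variable $Z_j$ is independent of $a$ and has the law of $Z$. Put
\[
\hat a=(a,|a|^2),\qquad \iota_az=(z,2a\cdot z),\qquad \zeta_a=(-2a,1),\qquad \eta_j=N^{j/2}\eta\le N^{-1/2}.
\]
Thus $\iota_a$ parametrizes the tangent space $\zeta_a^\perp$ of the paraboloid, and
\begin{equation}\label{eq:zoom}
N^{j/2}(X-\hat a)=\iota_aZ_j+\big(N^{-j/2}|Z_j|^2+\eta_jY\big)e_d .
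\end{equation}

\begin{Notation}
We write $o(1)$ for quantities tending to zero as $q\to\infty$. The convergence is uniform in $\lambda$, in admissible $j$, in $a$, and in $\Sigma$ in a given compact subset of $Sym^2_+$. All other parameters are held fixed.
\end{Notation}

\begin{lem}\label{lem:cantor}
For large $q$ the following hold.
\begin{enumerate}
\item The variable $a$ is uniform on a set $\Gamma_j$ of $N^j$ points. For each fixed $c>0$, we have $\sum_{a'\in\Gamma_j\setminus\{a\}}e^{-cN^j|a-a'|^2}=o(1)$.
\item The variables $Z$ and $a$ can be coupled to lie within $C/q$ of a uniform point of the unit cube.
\item $\mathbb P(Z\in B(z,h))\le Ch^2$ for all $z$ and all $h>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Two digit strings first differing at a place $i<j$ give points at distance at least $N^{-i/2}(q^{-1}-N^{-1/2})\ge(\sqrt q-1)N^{-j/2}$. This proves the first claim. The second holds because $Z$ and $a$ are within $C/q$ of $\xi_0$.

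For the third, we may assume $N^{-(i+1)/2}<h\le N^{-i/2}$ for some $i\ge0$. The ball meets at most one of the cubes $a+N^{-i/2}[0,1]^{d-1}$ of level $i$. Inside that cube it meets at most $C(1+qN^{i/2}h)^{d-1}$ cubes of level $i+1$, each of probability $N^{-i-1}$. The total is at most $CN^{-i-1}+CN^{-i}(N^{i/2}h)^{d-1}\le Ch^2$.
\end{proof}

\subsection{Wells}

\begin{lem}\label{lem:well}
At every admissible level,
\[
\J(\beta N^jI)\le C\int\min\{1,\ s^2\beta^2+\beta/s\}\,d\nu(s)+o(1).
\]
\end{lem}

\begin{proof}
First take the Gaussian kernel, and denote its objective by $\J_G$. Fix $\alpha>0$ and let $t=\alpha N^j$, which exceeds one for large $q$. We use the test function
\[
f(x)=\eta^{-1}\sum_{a\in\Gamma_j}f_a(x),\qquad f_a(x)=(x_d-|\bar x|^2)e^{-t|x-\hat a|^2}.
\]
Then $f(X)=Y\sum_ae^{-t|X-\hat a|^2}$, so \eqref{eq:zoom} and Lemma \ref{lem:cantor} give $|Y-f(X)|\le C\alpha+o(1)$.

With $y=x-\hat a$ we have $f_a=(\zeta_a\cdot y-|\bar y|^2)e^{-t|y|^2}$. In the variable $\sqrt t\,y$, the function $\sqrt tf_a$ is a combination of derivatives of the kernel of order at most two, with bounded coefficients. Hence $|(f_a,f_{a'})_t|\le Ct^{-1}e^{-t|a-a'|^2/2}$, and
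\[
\lambda\norm f_t^2\le\lambda\eta^{-2}N^jt^{-1}(C+o(1))=C\beta^2/\alpha+o(1).
\]
We conclude that $\J_G(\alpha N^jI)\le C(\alpha^2+\beta^2/\alpha)+o(1)$.

By Lemma \ref{lem:dual}, $\J$ is a maximum of affine functions of the kernel. Therefore $\J(\Sigma)\le\int\J_G(s\Sigma)\,d\nu(s)$. Take $\alpha=s\beta$, and apply dominated convergence using $\J_G\le\frac12$.
\end{proof}

\subsection{Barriers}

\begin{lem}\label{lem:barrier}
Let $\Sigma$ range over a compact subset of $Sym^2_+$, and denote its eigenvalues by $\sigma_1^2\ge\dots\ge\sigma_d^2$, with $\sigma_i>0$. At every admissible level,
\[
\J(N^j\Sigma)\ge\frac12-C\beta-C\beta^{-5}\int\min\Big\{s\sigma_d^2,\ \frac1{\sqrt s\,\sigma_1}\Big\}d\nu(s)-o(1).
\]
\end{lem}

\begin{proof}
We construct a test variable $r$ for the dual problem.

\begin{itemize}\item Step 1: The test variable.\end{itemize}
Let $u$ be a unit eigenvector with eigenvalue $\sigma_d^2$. Call $a$ \emph{good} if $|\zeta_a\cdot u|\ge\beta$. If $|\bar u|\le1/(8\sqrt d)$, then $|\zeta_a\cdot u|\ge\frac12$ for all $a$. Otherwise $\zeta_a\cdot u$ is an affine function of $a$ with gradient bounded below. In both cases Lemma \ref{lem:cantor} shows that $a$ is good with probability at least $1-C\beta-o(1)$.

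Let $w_a$ be the $\Sigma$-shortest vector with $\zeta_a\cdot w_a=1$. It is $\Sigma$-orthogonal to the image of $\iota_a$, and it has the form $w_a=e_d-\iota_av_a$, with $v_a$ bounded in terms of the compact set. For good $a$, comparison with a multiple of $u$ gives
\begin{equation}\label{eq:w}
|w_a|_\Sigma\le\sigma_d/\beta .
\end{equation}
Fix a smooth $\chi$ with compact support in $(0,1)^{d-1}$, such that $0\le\chi\le1$ and $\int_{[0,1]^{d-1}}(1-\chi)^2\le\beta$. Put $\psi_a=\partial_{v_a}\chi-c_a$, where $c_a$ is the integral of $\partial_{v_a}\chi$ against the law of $Z$. By Lemma \ref{lem:cantor}, $c_a=o(1)$. Define
\[
r=\1_{a\text{ good}}\big(\chi(Z_j)Y+\eta_j\psi_a(Z_j)\big).
\]
Then $\E[(Y-r)^2]\le C\beta+o(1)$. Since $\E[rY]-\frac12\E[r^2]=\frac12-\frac12\E[(Y-r)^2]$, Lemma \ref{lem:dual} gives
\begin{equation}\label{eq:lowerdual}
\J(N^j\Sigma)\ge\frac12-C\beta-o(1)-\frac12\int\mathcal E(s)\,d\nu(s),
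\end{equation}
where $\mathcal E(s)=\lambda^{-1}\E[rr'e^{-sN^j|X-X'|_\Sigma^2}]$.

\begin{itemize}\item Step 2: The limit for fixed $s$.\end{itemize}
We work in the Gaussian RKHS of $s\Sigma$. Write $k_x=e^{-s|\cdot-x|_\Sigma^2}$, and let $\partial_wk_x$ be its derivative in $x$ along $w$. Put $g_a=\eta_j^{-1}\E[r\,k_{N^{j/2}X}\mid a]$, so that
\[
\mathcal E(s)=\beta^{-2}N^{-j}\Big\|\sum_{a\text{ good}}g_a\Big\|^2 .
\]
Averaging over the sign turns a difference into a derivative:
\begin{equation}\label{eq:dipole}
\eta_j^{-1}\E_Y[Yk_{x+\eta_jYe_d}]=\frac12\int_{-1}^1\partial_{e_d}k_{x+y\eta_je_d}\,dy .
\end{equation}
By \eqref{eq:zoom}, $g_a$ is thus an average of bounded multiples of $k_x$ and $\partial_{e_d}k_x$, at points $x$ within distance $C$ of $N^{j/2}\hat a$. Lemma \ref{lem:cantor} implies $\sum_{a'\ne a}|(g_a,g_{a'})|=o(1)$.

Translate $N^{j/2}\hat a$ to the origin. By \eqref{eq:zoom}, \eqref{eq:dipole} and the coupling in Lemma \ref{lem:cantor}, $g_a$ differs by $o(1)$ in norm from
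\[
\int\big(\chi(z)\,\partial_{e_d}k_{\iota_az}+\partial_{v_a}\chi(z)\,k_{\iota_az}\big)dz=\int\chi(z)\,\partial_{w_a}k_{\iota_az}\,dz,
\]
where we integrated by parts. The $\Sigma$-orthogonality of $w_a$ to the image of $\iota_a$ now gives
\[
\norm{g_a}^2=2s|w_a|_\Sigma^2\iint\chi(z)\chi(z')e^{-s|\iota_a(z-z')|_\Sigma^2}dz\,dz'+o(1).
\]
The double integral is at most one. For a second bound, compose $\iota_a$ with the Euclidean projection onto $u^\perp$. This map has Jacobian $|\zeta_a\cdot u|\ge\beta$. In eigencoordinates on $u^\perp$, the double integral is therefore at most
\[
\beta^{-1}\int_{|y|\le C}e^{-s\sum_{i<d}\sigma_i^2y_i^2}dy\le\frac{C}{\beta s^{3/2}\sigma_1\sigma_2\sigma_3}.
\]
Here we used $d-1\ge3$. Since $\sigma_d^2\le\sigma_2\sigma_3$, it follows from \eqref{eq:w} that
\begin{equation}\label{eq:Es}
\mathcal E(s)\le C\beta^{-5}\min\Big\{s\sigma_d^2,\ \frac1{\sqrt s\,\sigma_1}\Big\}+o(1).
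\end{equation}
For the Gaussian kernel this finishes the proof.

\begin{itemize}\item Step 3: A bound uniform in $s$.\end{itemize}
In this step the constants $C',c'$ may depend on $d$, $\beta$ and the compact set. Put $h=(sN^j)^{-1/2}$ and $\tilde k_x=e^{-|\cdot-x|^2_\Sigma/h^2}$, so that $\lambda\mathcal E(s)=\|\E[r\tilde k_X]\|^2$ in the corresponding Gaussian RKHS. By the third part of Lemma \ref{lem:cantor},
\[
\E\big[e^{-c'|Z-Z'|^2/h^2}\big]\le C'h^2 .
\]
We estimate the squared norms arising from the two terms of $r$. As in \eqref{eq:dipole}, the term containing $Y$ gives $\eta$ times an average of first derivatives of $\tilde k$. Its squared norm is at most $C'\eta^2h^{-2}h^2=C'\eta^2$.

The term containing $\psi_a$ gives at most $C'\eta_j^2h^2=C'\eta^2/s$, which suffices for $s\ge1$. For $s<1$, use $\E[\psi_a(Z_j)\mid a]=0$ to replace $\tilde k_X$ by $\tilde k_X-\tilde k_{\hat a}$. This is an integral of first derivatives along a segment of length at most $CN^{-j/2}=C\sqrt s\,h$, so the bound improves by a factor $C's$.

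Hence $\mathcal E(s)\le C'\eta^2/\lambda=C'\beta^{-2}$ for all $s>0$. By dominated convergence we may integrate \eqref{eq:Es} in \eqref{eq:lowerdual}.
\end{proof}

\subsection{Multiple vacua}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\gamma=\frac14-\frac\epsilon2$. We choose the parameters in the order $\beta,\Lambda,q$.

First choose $\beta$ so that the integral term in Lemma \ref{lem:well} and the term $C\beta$ in Lemma \ref{lem:barrier} are each less than $\gamma/3$. If $\Sigma$ lies outside the interior of $\mathcal N(I,\Lambda)$, then $\sigma_d^2\le\Lambda^{-1}$ or $\sigma_1^2\ge\Lambda$. Since also $\sigma_d\le\sigma_1$,
\[
\min\Big\{s\sigma_d^2,\ \frac1{\sqrt s\,\sigma_1}\Big\}\le\min\Big\{1,\ \frac s\Lambda+\frac1{\sqrt{s\Lambda}}\Big\}.
\]
We can therefore choose $\Lambda>1/\beta$ so that the integral term in Lemma \ref{lem:barrier} is less than $\gamma/3$ for all such $\Sigma$. Finally choose $q$ so that $N>\Lambda^6$, and so that the $o(1)$ terms in both lemmas, for the compact set $\mathcal N(I,\Lambda^3)$, are less than $\gamma/3$. None of these choices depends on $\lambda$.

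At every admissible level we now have
\begin{equation}\label{eq:final}
\J(\beta N^jI)<\gamma,\qquad \J>\tfrac12-\gamma\quad\text{on}\quad\mathcal N(N^jI,\Lambda^3)\setminus\operatorname{int}\mathcal N(N^jI,\Lambda).
\end{equation}
The function $\J$ is continuous \cite[Proposition 2.8]{LR}, so it has a minimizer $\Sigma_j$ on $\mathcal N(N^jI,\Lambda^3)$. By \eqref{eq:final}, $\Sigma_j\in\mathcal N(N^jI,\Lambda)$. Its condition number is thus at most $\Lambda^2$, and
\[
\mathcal N(N^jI,\Lambda)\subset\mathcal N(\Sigma_j,\Lambda^2)\subset\mathcal N(N^jI,\Lambda^3).
\]
Since $\frac12-2\gamma=\epsilon$, it follows from \eqref{eq:final} that $\Sigma_j$ is an $(\epsilon,\Lambda^2)$-scale detector. The neighbourhoods are disjoint because $N>\Lambda^6$. The disjoint intervals $[\beta N^j,\Lambda N^j]$ give the upcrossings. For small $\lambda$ we have $\eta\le1$, and the number of admissible levels is
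\[
\Big\lfloor\frac{\log(\beta^2/\lambda)}{\log N}\Big\rfloor-1\ge c\log(1/\lambda).\qedhere
\]
\end{proof}

\begin{rmk}
The example can be given a smooth compactly supported density. Add to $X$ an independent smooth noise supported in a tiny ball. Optimal residuals satisfy $\E[r^2]\le1$, so by Lemma \ref{lem:dual} this changes $\J$ arbitrarily little on compact sets. Thus \eqref{eq:final} persists, and $Y$ is still the sign of $X_d-|\bar X|^2$. The density is not bounded uniformly in $\lambda$.
\end{rmk}

\subsection{Discussions}

\begin{enumerate}
\item In the examples of \cite{LR}, different scale detectors fit different clusters. In Theorem \ref{thm:lower} with $\epsilon$ close to $\frac12$, each of the scale detectors fits almost all of $Y$, so their predictions on the data nearly agree. Yet every path between two of them passes through an inner product that fits almost nothing. In dimension four and higher, distinct deep vacua need not correspond to distinct components of the signal.

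\item For the Gaussian kernel and $d\ge4$, having $m$ scale detectors with fixed gap and condition number requires $\lambda$ to be exponentially small in $m$, and this is attained by a distribution depending on $\lambda$. For $d\le3$ no choice of $\lambda$ suffices once $m$ is large. The upper bounds apply to empirical distributions as well, with no dependence on the sample size.

\item The dependence on $\lambda$ is sharp, but we do not claim this for the dependence on $\epsilon$ or $\kappa$. The exponential in Theorem \ref{thm:upcross} for $d=3$ comes only from the harmonic sum in Step 4 of Proposition \ref{prop:mono}. Our upper bounds are proved only for the Gaussian kernel. It would be interesting to extend them to the Laplace kernel, whose RKHS contains functions that are not differentiable.
\end{enumerate}

\end{document}
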